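\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prob}{\mathbb{P}}

\title{Smoothed analysis of the low-rank approach for semidefinite programs\\ with perturbations of nearly linear size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Burer--Monteiro factorization $X=YY^*$, with $Y$ of size $n\times k$, for real or complex semidefinite programs (SDPs) with $m$ equality constraints. Pumir, Jelassi and Boumal proved for smooth SDPs that, after a random perturbation of the cost, all approximate second-order stationary points are nearly optimal if $k=\tilde\Omega(\sqrt m)$. Cifuentes and Moitra brought $k$ arbitrarily close, in ratio, to the Barvinok--Pataki bound. Both results use a dense perturbation made of order $n^2$ random numbers, which takes as much memory as the matrix $X$ itself. We show that the same kind of guarantee holds, at the rank of Cifuentes and Moitra and with inverse-polynomial tolerances, for a perturbation that has rank $\tilde O(\sqrt m)$, is described by $\tilde O(m)$ random bits, and multiplies a vector in $O(n)+\tilde O(m)$ operations. A second perturbation, of size $\tilde O(n+m^{1+\epsilon})$ for any fixed $\epsilon>0$, gives a bound on the optimality gap with no restriction on the tolerances. We apply the results to relaxations of phase retrieval and Max-Cut.
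\end{abstract}

\section{Introduction}

Let $\K$ be $\R$ or $\C$, and let $\Sy^{n\times n}$ be the space of self-adjoint matrices over $\K$, with inner product $\ip{A,B}=\mathrm{Re}\,\mathrm{Tr}(A^*B)$. The problems we study have the form
\begin{equation}\tag{SDP}\label{sdp}
\min_{X\in\Sy^{n\times n}}\ \ip{C,X}\quad\text{subject to}\quad \A(X)=b,\quad X\succeq0,
\end{equation}
where $\A(X)_i=\ip{A_i,X}$ for $i=1,\dots,m$, and $C,A_1,\dots,A_m\in\Sy^{n\times n}$. Write $\mathcal C$ for the feasible set. To avoid storing $X$, Burer and Monteiro \cite{BM03,BM05} substitute $X=YY^*$ and apply a local method to
\begin{equation}\tag{P}\label{p}
\min_{Y\in\mathcal M_k}\ g(Y)=\ip{CY,Y},\qquad \mathcal M_k=\{Y\in\K^{n\times k}:\A(YY^*)=b\}.
\end{equation}
Put $\tau(k)=\dim\Sy^{k\times k}$, which is $k(k+1)/2$ over $\R$ and $k^2$ over $\C$. For compact $\mathcal C$, the two problems have the same value as soon as $\tau(k)\ge m$ \cite{Bar95,Pat98}. This is the Barvinok--Pataki bound.

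If $\mathcal M_k$ is smooth and $\tau(k)>m$, then for almost every $C$ the second-order stationary points (SOSPs) of \eqref{p} are optimal \cite{BVB16,BVB20}. Exceptional costs do exist, even at much larger ranks \cite{OSV22}, and algorithms only return approximate SOSPs. Pumir, Jelassi and Boumal \cite{PJB18} dealt with both difficulties by adding a small Gaussian Wigner matrix $W$ to $C$. They proved that all approximate SOSPs are then nearly optimal, if $k$ is at least $\sqrt m$ times a logarithmic factor. Cifuentes and Moitra \cite{CM22} obtained inverse-polynomial tolerances whenever $\tau(k)\ge(1+\gamma)m$, for any fixed $\gamma>0$.

These theorems suggest a method that works for every cost: perturb, then solve \eqref{p} locally. However, the perturbation has order $n^2$ degrees of freedom. For a sparse Max-Cut problem, the data take $O(n)$ memory, the variable $Y$ takes $O(n^{3/2})$, and $W$ takes order $n^2$. The perturbation thus cancels the saving for which the factorization was introduced. We ask whether a perturbation about as cheap as the constraints can give the same protection, and we show that it can.

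\subsection*{Contributions}

We work under the regularity condition used in \cite{BVB20,PJB18}. Spans are taken over $\R$.

\begin{assumption}[Smooth manifold]\label{ass}
For each $k\le n$ with $\mathcal M_k\neq\emptyset$, either $A_1Y,\dots,A_mY$ are linearly independent at every $Y\in\mathcal M_k$, or their span has constant dimension on a neighborhood of $\mathcal M_k$.
\end{assumption}

Our main result, Theorem~\ref{main}, can be summarized as follows.

\begin{theorem}[Informal]
Suppose that Assumption~\ref{ass} holds, $\mathcal C$ is compact, and $\tau(k)\ge(1+\gamma)m$ for a fixed $\gamma>0$. There is a random matrix $W$ of prescribed small norm, described by $\tilde O(m)$ random bits and applied to a vector in time $O(n)+\tilde O(m)$, with the following property. With high probability, all approximate SOSPs of \eqref{p} with cost $C+W$, at inverse-polynomial tolerances, are nearly optimal for \eqref{sdp}.
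\end{theorem}

The law of $W$ depends on the instance only through the field, $n$, $m$ and one norm bound. The perturbed problem is still an SDP with the original feasible set. The table compares the two parts of Theorem~\ref{main} with the earlier results; $L\ge1$ is any fixed integer.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Rank condition & Randomness & Time for $v\mapsto Wv$\\
\midrule
Pumir et al.\ \cite{PJB18} & $k=\tilde\Omega(\sqrt m)$ & $\Theta(n^2)$ reals & $\Theta(n^2)$\\
Cifuentes--Moitra \cite{CM22} & $\tau(k)\ge(1+\gamma)m$ & $\Theta(n^2)$ reals & $\Theta(n^2)$\\
Theorem~\ref{main}(a) & $\tau(k)\ge(1+\gamma)m$ & $\tilde O(n+m^{1+\frac1{2L}})$ bits & $\tilde O(n+m^{1+\frac1{2L}})$\\
Theorem~\ref{main}(b) & $\tau(k)\ge(1+\gamma)m$ & $\tilde O(m)$ bits & $O(n)+\tilde O(m)$\\
\bottomrule
\end{tabular}
\end{center}

As in \cite{BBJN18,PJB18}, the proof has two parts.
\begin{enumerate}
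\item Probabilistic argument (Lemma~\ref{prob}). No bounded choice of multipliers gives the perturbed dual matrix $k$ eigenvalues near zero. For the low-rank perturbation, this is proved for dual matrices with few negative eigenvalues, which include those of approximate SOSPs.
\item Deterministic argument (Lemma~\ref{det}, due to \cite{PJB18}). An approximate SOSP whose smallest singular value is small has a nearly positive semidefinite dual matrix.
\end{enumerate}
The first part is the new one. It needs a failure probability below $e^{-m}$ for each fixed multiplier, from a matrix that has little more than $m$ random bits. We obtain it from a uniqueness argument: once all but a suitable set of random coordinates are fixed, at most one value of the remaining ones can create a large near-kernel. The same argument treats dense noise with general independent entries, including random signs (Proposition~\ref{dense}).

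\subsection*{Related work}

Smoothed analysis \cite{ST04} was first applied to the factorization by Bhojanapalli et al.\ \cite{BBJN18}, for a penalized problem. That paper and \cite{PJB18} combine a net over the multipliers with Nguyen's overcrowding estimate for Wigner matrices \cite{Ngu18}. Cifuentes and Moitra \cite{CM22} work over $\R$, draw the cost uniformly from a ball in $\Sy^{n\times n}$, and use volumes of tubes around varieties. They also allow approximately feasible points. We keep the net, but neither probabilistic estimate applies to our perturbations. For general SDPs the Barvinok--Pataki rank cannot be improved beyond lower-order terms \cite{WW20}. Convex methods with small storage are also available \cite{YTFUC21}; our subject is the landscape of \eqref{p}, whichever local method is used.

Cheaper substitutes for Gaussian noise have been studied for the condition number. They include zero-preserving perturbations \cite{SST06}, low-rank perturbations \cite{SS20}, and the linear-space perturbations of Chenakkod et al.\ \cite{CDDR26}. Those results control the smallest singular value of one matrix. We need to control the $k$th smallest, uniformly over an $m$-dimensional family.

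The construction borrows several ideas. These are the halving cascade of Spielman's codes \cite{Spi96}, the $\ell_1$ estimate for expanders of Berinde et al.\ \cite{BGIKS08}, Odlyzko's count of sign vectors in a subspace \cite{Odl88}, and row selection by maximal volume \cite{GTZ97}. The property in Step~1 of Appendix~\ref{applayer} is a quantitative analogue of those defining subspace designs and lossy rank condensers \cite{GX13,FG15}.

\subsection*{Notation}

We write $\norm\cdot$ for the Euclidean or Frobenius norm and $\op\cdot$ for the operator norm. Singular values $\sigma_j(\cdot)$ are in decreasing order, and eigenvalues $\lambda_j(\cdot)$ are in increasing order. The number of eigenvalues of $S$ in $(-t,t)$ is $N_t(S)$. An \emph{isometry} is a matrix with orthonormal columns. The \emph{real coordinates} of a self-adjoint matrix are its diagonal entries and the real and (over $\C$) imaginary parts of its entries above the diagonal. The map $\A$ is extended to all square matrices by its defining formula. Logarithms are natural.

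\section{Geometric framework and approximate stationarity}

We recall what we need from \cite{BVB20,PJB18}. Under Assumption~\ref{ass}, $\mathcal M_k$ is a manifold with tangent spaces
\[
\mathrm T_Y\mathcal M_k=\{\dot Y\in\K^{n\times k}:\A(\dot YY^*)=0\}.
\]
Let $G=G(Y)$ have entries $G_{ij}=\ip{A_iY,A_jY}$, and let $G^\dagger$ be its pseudo-inverse. The multipliers and the dual matrix at $Y$ are
\begin{equation}\label{S}
\mu(Y)=G^\dagger\A(CYY^*),\qquad S=S(Y)=C-\A^*(\mu(Y)).
\end{equation}
The Riemannian gradient of $g$ is $2SY$. The Riemannian Hessian is the form $\dot Y\mapsto2\ip{\dot Y,S\dot Y}$ on the tangent space.

\begin{definition}[$(\varepsilon_g,\varepsilon_H)$-SOSP]
A point $Y\in\mathcal M_k$ is an $(\varepsilon_g,\varepsilon_H)$-SOSP of \eqref{p} if
\[
\norm{2SY}\le\varepsilon_g\qquad\text{and}\qquad\ip{\dot Y,S\dot Y}\ge-\varepsilon_H\norm{\dot Y}^2\quad\text{for all }\dot Y\in\mathrm T_Y\mathcal M_k.
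\]
\end{definition}

When $\mathcal C$ is also compact, there are finite constants $R$ and $K$ such that
\begin{equation}\label{RK}
\mathrm{Tr}(X)\le R\quad(X\in\mathcal C),\qquad\op{\A^*\circ G(Y)^\dagger\circ\A}\le K\quad(Y\in\mathcal M_k,\ k\le n).
\end{equation}

\section{Approximate second-order points under structured perturbations}

We first fix the parameters and describe the perturbations. Choose a noise level $\sigma>0$, a rank excess $\gamma>0$, an integer $L\ge1$ and a bound $\kappa\ge\sigma$. Let $p$ be the least integer with
\[
\tau(p)\ge(1+\gamma)m.
\]
We assume $m\ge1$ and $p\le n$, so that $n\ge2$ and $m<n^2$. Let $c_0$ be the universal constant specified in Appendix~\ref{appblock}, and let $\Lambda$ be the least positive integer with
\begin{equation}\label{Lambda}
\Lambda\ge c_0L(1+1/\gamma)\log(n\Lambda\kappa/\sigma).
\end{equation}
Set
\begin{equation}\label{scales}
\theta=(n\Lambda)^{-9},\qquad\rho=\sigma\theta^{6L+8},\qquad t_\star=\rho\,(\rho/\kappa)^{2/\gamma}.
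\end{equation}
For fixed $\gamma$ and $L$, we have $\Lambda=O(\log(n\kappa/\sigma))$, and $\sigma/t_\star$ is bounded by a polynomial in $n$ and $\kappa/\sigma$. The notation $\tilde O$ hides factors polynomial in $\Lambda$ and $\gamma$.

The perturbations are built from random vectors $f\in\R^n$ called \emph{probes}, defined in Appendix~\ref{appblock}. A probe is a random row of a fixed matrix $F$ with $O(n)$ rows. Both $F$ and its transpose can be applied in $O(n)$ time and memory.

\begin{definition}[Blocks and layers]\label{deflayer}
For integers $s,u\ge1$, put
\[
a=s+u-1,\qquad r=8a\Lambda,\qquad w=u\Lambda.
\]
An \emph{$(s,u)$-block} is a real $r\times n$ matrix with independent rows, each of the form $(w\sqrt{nr})^{-1}\sum_{l=1}^w\pm f_l^{\top}$, with independent probes $f_l$ and independent uniform signs.

For integers $d\ge1$ and $Q\ge2$, an \emph{$(s,u,d,Q)$-layer} is the random matrix
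\[
Z=\frac1J\sum_{j=1}^J\Phi_j^*H_j\Phi_j,\qquad J=\Big\lceil\frac{m+da}{ua}\Big\rceil.
\]
Here the $\Phi_j$ are $(s,u)$-blocks, and the real coordinates of each $H_j\in\Sy^{r\times r}$ are uniform on the $Q$ equally spaced points from $-\frac1{2r}$ to $\frac1{2r}$. All blocks and coordinates are independent.
\end{definition}

We say that a random matrix $W$ has \emph{size} $T$ if it is determined by independent uniform random integers of total length $O(T)$ bits, from which $Wv$ can be computed with $O(n+T)$ arithmetic operations and words of memory.

\begin{theorem}\label{main}
There are two random matrices $W\in\Sy^{n\times n}$, with $\op W\le\sigma$ and with laws depending only on $\K,n,m,\sigma,\kappa,\gamma,L$:
\begin{enumerate}
\item[(a)] one of size $\tilde O(n+m^{1+1/(2L)})$;
\item[(b)] for $L=1$, one of size $\tilde O(m)$ and rank $\tilde O(\sqrt m)$,
\end{enumerate}
for which the following is true. Let \eqref{sdp} satisfy Assumption~\ref{ass}, let $\mathcal C$ be compact, and suppose
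\begin{equation}\label{kappa}
\kappa\ge(1+RK)(\op C+\sigma).
\end{equation}
With probability at least $1-n^{-m}$, for all $k$ with $p\le k\le n$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y\in\mathcal M_k$ of \eqref{p} with cost $C+W$ satisfies
\begin{equation}\label{gap}
0\le g(Y)-f^\star\le(\varepsilon_H+\eta\,\varepsilon_g^2)R+\frac{\varepsilon_g}2\sqrt R,
\qquad\eta=\frac{K(2+KR)^2(\op C+\sigma)}{4t_\star^2}.
\end{equation}
Here $g$ and the optimal value $f^\star$ of \eqref{sdp} refer to the cost $C+W$. In case (a) this holds for all $\varepsilon_g,\varepsilon_H\ge0$. In case (b) it holds for all $\varepsilon_g\ge0$ and $0\le\varepsilon_H\le\sigma\theta^2$.
\end{theorem}

The proof is in Appendix~\ref{appmain}. In case (a), $W$ is a weighted sum of $L+1$ layers. In case (b), it is $-\frac\sigma2\Phi^*\Phi$ for one block $\Phi$, plus a small multiple of one layer.

Bound \eqref{gap} has the same form as that of \cite[Thm.~3.1]{PJB18}. The factor $\eta$ is still polynomial for fixed $\gamma$ and $L$, but its degree is much larger than in \cite{PJB18}, and we have not tried to minimize it. Relative to \cite{CM22}, the rank is the same and the gain is in the size of the perturbation.

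We now state the two arguments. The first uses neither Assumption~\ref{ass} nor $b$. It is proved in Appendix~\ref{appprob}, with supporting lemmas in Appendices~\ref{appblock} and~\ref{applayer}.

\begin{lemma}\label{prob}
There are random matrices $W$ with the norm, size, rank and dependence stated in Theorem~\ref{main} such that, for any $C$ and $\A$, the following holds with probability at least $1-n^{-m}$. For every $\mu\in\R^m$ with $\op{\A^*(\mu)}\le\kappa$, the matrix $S=C+W-\A^*(\mu)$ satisfies
\begin{enumerate}
\item[(a)] $N_{t_\star}(S)<p$, in case (a);
\item[(b)] $N_{t_\star}(S)<p$ or $\lambda_p(S)<-\sigma\theta^2$, in case (b).
\end{enumerate}
\end{lemma}

The second alternative in (b) cannot be dropped. If $C=0$ and $\mu=0$, a perturbation of low rank leaves a large kernel. This is why Theorem~\ref{main}(b) restricts $\varepsilon_H$.

\begin{lemma}[{\cite[Lemma~3.2]{PJB18}}]\label{det}
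Under Assumption~\ref{ass} and for compact $\mathcal C$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y\in\mathcal M_k$ of \eqref{p}, with any cost $C$, satisfies
\[
\lambda_1(S(Y))\ge-\varepsilon_H-K(2+KR)^2\op C\,\sigma_k(Y)^2.
\]
\end{lemma}

Since $W$ is small, the theorem transfers to the original problem.

\begin{corollary}\label{cor}
Given $\varepsilon>0$, take $\sigma=\varepsilon/(5R)$ in either case of Theorem~\ref{main}. With probability at least $1-n^{-m}$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y\in\mathcal M_k$ of the perturbed problem, with $p\le k\le n$ and
\[
\varepsilon_H\le\sigma\theta^2,\qquad\varepsilon_g\le\min\{\sqrt{\sigma/\eta},\,2\sigma\sqrt R\},
\]
satisfies $\ip{C,YY^*}\le\min_{X\in\mathcal C}\ip{C,X}+\varepsilon$.
\end{corollary}

Finally, we record what the method gives for dense noise. The short proof, in Appendix~\ref{appdense}, shows the uniqueness argument in its simplest form.

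\begin{proposition}\label{dense}
Let Assumption~\ref{ass} and \eqref{kappa} hold, let $\mathcal C$ be compact, and let $k\le n$. Suppose that the real coordinates of $W$ are independent, and that each falls in any given closed interval of length $\omega>0$ with probability at most $q$. Except with probability at most
\[
\Prob\{\op W>\sigma\}+(1+8nk\kappa/\omega)^m\,n^kq^{\tau(k)},
\]
every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y\in\mathcal M_k$ for the cost $C+W$ satisfies \eqref{gap}, with $\omega/(4nk)$ in place of $t_\star$.
\end{proposition}

For coordinates equal to $\pm\omega$ with uniform signs we may take $q=1/2$, so the rank $\tilde\Omega(\sqrt m)$ of \cite{PJB18} also suffices for sign noise.

\section{Applications}

\paragraph{Phase retrieval and Max-Cut.}
Consider the constraints $\mathrm{diag}(X)=1$. Over $\C$ they give the PhaseCut relaxation of phase retrieval \cite{WdAM15}, and over $\R$ the relaxation of Max-Cut. Assumption~\ref{ass} holds with $m=R=n$ and $K=1$. The required rank is about $\sqrt{(1+\gamma)n}$ over $\C$ and $\sqrt{2(1+\gamma)n}$ over $\R$.

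Suppose that $C$ can be applied to a vector in $\tilde O(n)$ time and memory. This is so for graphs with $\tilde O(n)$ edges. It is also so for PhaseCut with Fourier measurements through unit-modulus masks. There the cost is a diagonal rescaling of $I-AA^\dagger$, and the sensing matrix $A$ has orthogonal columns of equal norm and is applied by fast Fourier transforms.

With the perturbation of Theorem~\ref{main}(b) and $k=p$, a Riemannian gradient or a Hessian--vector product takes $\tilde O(n^{3/2})$ time and memory. Up to logarithms, this is the size of $Y$. A dense perturbation needs order $n^2$ memory, and order $n^{5/2}$ time with standard matrix multiplication. The tolerances in Corollary~\ref{cor} are inverse polynomial, so the Riemannian trust-region method reaches them in polynomially many iterations \cite{BAC19}.

\paragraph{Approximately feasible points.}
Lemma~\ref{prob} also covers the stationarity notion of \cite{CM22}, which requires neither smoothness nor exact feasibility. Let $Y\in\K^{n\times k}$ with $p\le k\le n$, and let $S=C+W-\A^*(\mu)$ with $\op{\A^*(\mu)}\le\kappa$. Suppose that $\norm{2SY}\le\varepsilon_g$, and that $\ip{U,SU}\ge-\varepsilon_H$ for all $U$ with $\norm U=1$ and $\norm{\A(UY^*)}\le\delta$. In case (b), suppose also that $\varepsilon_H\le\sigma\theta^2$.

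On the event of Lemma~\ref{prob}, the first two steps of Appendix~\ref{appmain} apply unchanged and give $\sigma_k(Y)\le\varepsilon_g/(2t_\star)$. Choose a unit $z$ with $\norm{Yz}=\sigma_k(Y)$. If $\varepsilon_g\op\A\le2\delta t_\star$, then $U=xz^*$ is an allowed direction for every unit $x$, so $S\succeq-\varepsilon_HI_n$. This is the approximate dual certificate obtained in \cite{CM22} from a dense perturbation.

\section{Conclusion}

The smoothed guarantees for the Burer--Monteiro method do not require dense noise. At any rank with $\tau(k)\ge(1+\gamma)m$, a perturbation with $\tilde O(m)$ random bits and a nearly linear-time product makes all sufficiently accurate second-order points nearly optimal, with inverse-polynomial accuracy requirements. We do not know whether the restriction on $\varepsilon_H$ can be removed at size $\tilde O(n+m)$, rather than $\tilde O(n+m^{1+\epsilon})$, while keeping $\eta$ polynomial.

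\appendix

\section{Lower bounds for singular values of blocks}\label{appblock}

We use two standard facts.

\emph{Nets.} A subset of a ball of radius $\varrho$ in a real normed space of dimension $j$ contains an $\varepsilon$-net of itself with at most $(1+2\varrho/\varepsilon)^j$ points. This is at most $(3\varrho/\varepsilon)^j$ when $\varepsilon\le\varrho$. All nets of matrices below are in operator norm.

\emph{Lossless expanders.} There are universal constants $D\in\mathbb N$ and $\alpha\in(0,1)$ such that, for each power of two $N\ge2$, some bipartite multigraph has $N$ left vertices of degree $D$, has $N/2$ right vertices, and gives every set $T$ of at most $\alpha N$ left vertices at least $\frac78D|T|$ neighbors. For large $N$, see \cite[Prop.~12]{Gol23}, and \cite{CRVW02} for explicit constructions. For the remaining $N$, the condition is vacuous after decreasing $\alpha$. Fix these graphs, and let $B_N\in\R^{(N/2)\times N}$ be the adjacency matrix divided by $D$. It is nonnegative and its columns sum to one.

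We take $c_0=\max\{300,16/\alpha\}$. Let $\ell=\lceil\log_2n\rceil$. Then \eqref{Lambda} and \eqref{scales} imply
\begin{equation}\label{facts}
\Lambda\ge200,\qquad\Lambda\ge2(L+1),\qquad\frac{\alpha}{\ell+1}\ge\frac8\Lambda,\qquad\frac3\theta\le\frac{3\kappa}{t_\star}\le e^\Lambda.
\end{equation}
For the last two, note that $\ell+1\le2\log(n\Lambda)$ and
\[
\log(\kappa/t_\star)=(1+2/\gamma)\big[\log(\kappa/\sigma)+(54L+72)\log(n\Lambda)\big]\le252L(1+1/\gamma)\log(n\Lambda\kappa/\sigma).
\]
All blocks and layers in this paper have $s,u\le7n\Lambda$ and $d\le n$, and we assume this from now on. Since $m<n^2$, it follows that
\begin{equation}\label{small}
w,\ r,\ J\le(n\Lambda)^3=\theta^{-1/3}.
\end{equation}

We now define probes. Given $v\in\K^n$, let $x_0$ be $v$ padded with zeros to length $2^\ell$, and put $x_{i+1}=B_{2^{\ell-i}}x_i$ for $0\le i<\ell$. Let $F$ be the real matrix with $Fv=(x_0,\dots,x_\ell)$. The lengths halve at each step, so $F$ and $F^\top$ can be applied in $O(n)$ operations. To draw a \emph{probe}, choose $i$ uniformly in $\{0,\dots,\ell\}$, choose a coordinate of $x_i$ uniformly, and let $f^\top$ be the corresponding row of $F$.

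The entries of $F$ lie in $[0,1]$, so $\norm f\le\sqrt n$. Hence every block has $\op\Phi\le\norm\Phi\le1$. Also $\op{H_j}\le1$, so every layer has $\op Z\le1$.

\begin{lemma}\label{probe}
For every unit $v\in\K^n$, a probe satisfies $\Prob\{|f^\top v|\ge1/(14n)\}\ge8/\Lambda$.
\end{lemma}

\begin{proof}
We first recall the argument of \cite{BGIKS08} that $\norm{B_Nx}_1\ge\frac34\norm x_1$ when $x\in\K^N$ has at most $\alpha N$ nonzero entries. Order the support by decreasing $|x_j|$, list the incident edges in that order, and give each edge at $j$ the weight $|x_j|$. Call an edge repeated if an earlier edge has the same right endpoint. The first $i$ vertices have at most $Di/8$ repeated edges. By summation by parts, the repeated edges have total weight at most $D\norm x_1/8$. The triangle inequality at each right vertex gives $D\norm{B_Nx}_1\ge D\norm x_1-2D\norm x_1/8$, as claimed.

Call $x\in\K^N$ \emph{spread} if more than $1/7$ of its $\ell_1$ norm lies outside its $\lfloor\alpha N\rfloor$ largest entries. A spread vector has more than $\alpha N$ entries of modulus at least $\norm x_1/(7N)$. A vector that is not spread satisfies
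\[
\norm{B_Nx}_1\ge\Big(\frac34\cdot\frac67-\frac17\Big)\norm x_1=\frac12\norm x_1.
\]
We have $\norm{x_0}_1\ge1$, and a nonzero vector of length one is spread. So there is a first index $i$ with $x_i$ spread, and $\norm{x_i}_1\ge2^{-i}$. At least a fraction $\alpha$ of the entries of $x_i$ then have modulus at least $2^{-i}/(7\cdot2^{\ell-i})\ge1/(14n)$. The probe picks one of them with probability at least $\alpha/(\ell+1)\ge8/\Lambda$.
\end{proof}

\begin{lemma}\label{block}
Let $\Phi$ be an $(s,u)$-block, and let $V\in\K^{n\times a}$ be a fixed isometry, where $a=s+u-1$. Then
\[
\Prob\{\sigma_s(\Phi V)<6\theta\}\le e^{-2ua\Lambda}.
\]
\end{lemma}

\begin{proof}
Fix a subspace $E\subset\K^n$ of dimension $u$, with orthogonal projector $P_E$, and consider one unnormalized row $\xi=\sum_{l=1}^w\pm f_l$. We claim that
\begin{equation}\label{row}
\Prob\{\norm{P_E\xi}<1/(14n)\}\le e^{-u/2}.
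\end{equation}
Reveal the probes in order, starting with $E_1=E$. While the current subspace is $E_i$, mark the next probe $f$ if $\norm{P_{E_i}f}\ge1/(14n)$, and in that case pass to $E_{i+1}=E_i\cap f^\perp$. Each mark lowers the dimension by one. Until there are $u$ marks, Lemma~\ref{probe} shows that each probe is marked with conditional probability at least $8/\Lambda$. Since $8w/\Lambda=8u$, Chernoff's bound shows that there are fewer than $u$ marks with probability at most $e^{-3u}$.

Suppose there are $u$ marks. Condition on all probes and on the signs of the unmarked ones. Take two different choices of the marked signs, and let the $i$th be the last mark where they differ. Earlier marked probes are orthogonal to $E_i$. The difference of the two sums therefore has a projection on $E_i\subset E$ of norm at least $1/(7n)$. So at most one of the $2^u$ choices gives $\norm{P_E\xi}<1/(14n)$. As $2^{-u}+e^{-3u}\le(\frac12+e^{-3})^u\le e^{-u/2}$, this proves \eqref{row}.

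By \eqref{small}, $1/(14n\,w\sqrt{nr})\ge7\theta$. The $r$ rows are independent, so every fixed isometry $U\in\K^{n\times u}$ satisfies
\[
\Prob\{\op{\Phi U}<7\theta\}\le e^{-ur/2}=e^{-4ua\Lambda}.
\]
If $\sigma_s(\Phi V)<6\theta$, the last $a-s+1=u$ right singular vectors form an isometry $O\in\K^{a\times u}$ with $\op{\Phi VO}<6\theta$. The $a\times u$ isometries have a $\theta$-net of size at most $(3/\theta)^{2ua}\le e^{2ua\Lambda}$, and some net point $O'$ has $\op{\Phi VO'}<7\theta$. A union bound finishes the proof.
\end{proof}

\begin{lemma}[Row selection, cf.\ \cite{GTZ97}]\label{select}
If $A$ has $r$ rows and $\sigma_s(A)\ge\delta>0$, then some submatrix $A_T$ of $s$ rows has $\sigma_s(A_T)\ge\delta/\sqrt{rs}$.
\end{lemma}

\begin{proof}
By restricting to the top $s$ right singular vectors, we may assume that $A$ has $s$ columns. Choose $T$ to maximize $|\det A_T|$. By Cramer's rule, the entries of $AA_T^{-1}$ have modulus at most one. Thus $\delta\op{A_T^{-1}}\le\op{AA_T^{-1}}\le\sqrt{rs}$.
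\end{proof}

\section{Small eigenvalues after adding one layer}\label{applayer}

Let $\mathcal B=\{\A^*(\mu):\op{\A^*(\mu)}\le\kappa\}$. This is a ball of radius $\kappa$ in a real normed space of dimension at most $m$.

\begin{lemma}\label{layer}
Let $\mathcal S$ be a fixed subset of a translate of $\mathcal B$, let $0<t\le\kappa$, and suppose $N_t(M)\le d$ for all $M\in\mathcal S$. Let $Z$ be an $(s,u,d,Q)$-layer and let $h\ge1$ be an integer. Put $t'=\theta^5t/Q$, and suppose $t'\ge t_\star$. Then
\[
N_{t'}(M+\theta tZ)<hs+u-1\qquad\text{for all }M\in\mathcal S,
\]
except with probability at most
\begin{equation}\label{fail}
\theta^m+(3\kappa/t')^m\,\theta^{-hs}\,Q^{-h\tau(s)}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a $t'$-net $\mathcal N\subset\mathcal S$ with $|\mathcal N|\le(3\kappa/t')^m\le e^{m\Lambda}$. For $M\in\mathcal N$, let $P_M$ be the spectral projector of $M$ for $(-t,t)$. Its rank is at most $d$. Let $\mathcal V_M$ be the set of isometries $V\in\K^{n\times a}$ with $\op{(I-P_M)V}\le2\theta$.

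\medskip
\emph{Step 1: each relevant subspace is detected by some block.}
The matrices $P_MV$, for $V\in\mathcal V_M$, lie in a unit ball of real dimension at most $2da$. Take a $\theta$-net of them and choose a preimage in $\mathcal V_M$ for each net point. This gives a $5\theta$-net of $\mathcal V_M$ with at most $e^{2da\Lambda}$ points.

For a fixed net point $V$, Lemma~\ref{block} shows that $\sigma_s(\Phi_jV)<6\theta$ holds for all $j$ with probability at most $e^{-2Jua\Lambda}\le e^{-2(m+da)\Lambda}$. Take a union bound over $M$ and $V$, and use $\op{\Phi_j}\le1$. Except with probability $e^{-m\Lambda}\le\theta^m$,
\begin{equation}\label{design}
\text{for all }M\in\mathcal N\text{ and }V\in\mathcal V_M\text{ there is }j\text{ with }\sigma_s(\Phi_jV)\ge\theta.
\end{equation}
This event depends only on the blocks. Fix blocks for which it holds. Only the matrices $H_j$ remain random.

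\medskip
\emph{Step 2: a large near-kernel yields a triangular system of rows.}
Suppose the conclusion fails. Passing to a nearby net point, we find $M\in\mathcal N$ and a subspace $E$ of dimension $hs+u-1$ such that $S=M+\theta tZ$ satisfies $\norm{Sv}\le2t'\norm v$ on $E$. For unit $v\in E$,
\[
t\norm{(I-P_M)v}\le\norm{Mv}\le\theta t+2t'\le2\theta t.
\]
Hence every $n\times a$ isometry with range in $E$ belongs to $\mathcal V_M$.

We choose matrices $\Psi_1,\dots,\Psi_h$ in turn, each made of $s$ rows of one block. At step $i$, the space $E\cap\bigcap_{i'<i}\ker\Psi_{i'}$ has dimension at least $hs+u-1-(i-1)s\ge a$. Let $V_i$ be an $n\times a$ isometry with range in this space. By \eqref{design} and Lemma~\ref{select}, there are a block $j_i$ and a set $T_i$ of $s$ of its rows such that $\Psi_i=(\Phi_{j_i})_{T_i}$ has $\sigma_s(\Psi_iV_i)\ge\theta/r$. Thus, for $i=1,\dots,h$,
\begin{equation}\label{witness}
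\op{SV_i}\le2t',\qquad\sigma_s(\Psi_iV_i)\ge\theta/r,\qquad\Psi_{i'}V_i=0\quad(i'<i).
\end{equation}
No row is selected twice, because the earlier rows vanish on $V_i$ and the new ones do not. Call such a list $(j_i,T_i)_{i\le h}$, without repeated rows, a \emph{pattern}. There are at most $(Jr)^{hs}\le\theta^{-hs}$ patterns.

\medskip
\emph{Step 3: uniqueness.}
Fix $M\in\mathcal N$ and a pattern. The principal submatrices $(H_{j_i})_{T_i\times T_i}$ contain $h\tau(s)$ distinct real coordinates. Condition on all the other coordinates. We claim that at most one value of these $h\tau(s)$ coordinates admits isometries $V_1,\dots,V_h$ satisfying \eqref{witness}.

Suppose two different values do, with matrices $S,S'$ and isometries $V_i,V_i'$. Let $\Delta_i$ be the difference between the two values of the $i$th submatrix. Then
\[
S-S'=\frac{\theta t}J\sum_{i=1}^h\Psi_i^*\Delta_i\Psi_i.
\]
Take the largest $i$ with $\Delta_i\ne0$. The earlier terms vanish on $V_i$, so
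\[
\frac{\theta t}J(\Psi_iV_i')^*\Delta_i(\Psi_iV_i)=(V_i')^*SV_i-(S'V_i')^*V_i.
\]
The right side has operator norm at most $4t'$. Both $\Psi_iV_i$ and $\Psi_iV_i'$ have right inverses of operator norm at most $r/\theta$. Therefore
\[
\op{\Delta_i}\le\frac{4Jr^2t'}{\theta^3t}=\frac{4Jr^2\theta^2}Q<\frac1{rQ},
\]
since $4Jr^3\theta^2\le4\theta^{2/3}<1$ by \eqref{small}. But the grid has spacing $1/(r(Q-1))$, so some entry of $\Delta_i$ has modulus greater than $1/(rQ)$. This contradiction proves the claim.

For fixed $M$ and a fixed pattern, \eqref{witness} can therefore be satisfied with probability at most $Q^{-h\tau(s)}$. A union bound gives the second term of \eqref{fail}.
\end{proof}

A layer uses $O(Jr(w+r))$ random integers. Apart from one product with $F$ and one with $F^\top$, it is applied to a vector in $O(Jr(w+r))$ operations. These two products can be shared by all terms of a sum of layers. In the setting of Lemma~\ref{layer} we have $Q\le\kappa/t_\star\le e^\Lambda$, so each random integer has $O(\Lambda)$ bits. The size of the layer is thus
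\begin{equation}\label{size}
\tilde O\Big(\frac au\,(da+m)+a^2\Big).
\end{equation}

\section{Proof of Lemma~\ref{prob}}\label{appprob}

Put $t_i=\sigma\theta^{6i}$ for $0\le i\le L$, so that $\rho=\theta^8t_L$. In both cases we first reduce the number of eigenvalues in $(-t_L,t_L)$ to a moderate number $d$, and then add the same kind of last layer. All summands of $W$ are independent. Each use of Lemma~\ref{layer} is conditional on the earlier summands, which only translate the family $C+\mathcal B$.

\subsection*{The last layer}

Let $\mathcal S$ be a subset of a translate of $\mathcal B$ on which $N_{t_L}\le d$. Let $s$ be the least integer with $\tau(s)\ge(1+\gamma/2)m$, and let $u=p-s+1$. Then $u\ge1$ and $a=p$. Let $Q$ be the least power of two with
\[
\theta Q\ge(\kappa/\rho)^{2/\gamma}.
\]
Apply Lemma~\ref{layer} to an $(s,u,d,Q)$-layer $Z_{\rm last}$, with $t=t_L$ and $h=1$. We have $t'\ge\frac12\theta^6t_L(\rho/\kappa)^{2/\gamma}\ge t_\star$ and $3\kappa/t'=3\theta^2(\kappa/\rho)\,\theta Q$. Since $s\le\tau(s)$ and $\theta Q\ge1$, the second term of \eqref{fail} is at most
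\[
(3\theta^2\kappa/\rho)^m(\theta Q)^{m-\tau(s)}\le(3\theta^2\kappa/\rho)^m(\theta Q)^{-\gamma m/2}\le(3\theta^2)^m\le\theta^m.
\]
So, except with probability $2\theta^m$,
\begin{equation}\label{last}
N_{t_\star}(M+\theta t_LZ_{\rm last})<p\qquad\text{for all }M\in\mathcal S.
\end{equation}

To bound the size of this layer, let $\beta=\dim_\R\K$. We have $\tau(j)-\tau(j-1)\le\beta p$ for $j\le p$, and $\tau(p)\ge\beta p^2/2$. By the choice of $s$ and $p$,
\[
u\beta p\ge\tau(p)-\tau(s-1)\ge\Big(1-\frac{1+\gamma/2}{1+\gamma}\Big)\tau(p)\ge\frac{\gamma\beta p^2}{4(1+\gamma)}.
\]
Hence $p/u\le4(1+1/\gamma)\le\Lambda$. Also $m\le p^2=O((1+\gamma)m)$. By \eqref{size}, $Z_{\rm last}$ has size $\tilde O(d\sqrt m+m)$. Its rank is at most $Jr=\tilde O(d+\sqrt m)$.

\subsection*{Case (a)}

Put $d_0=n$. For $0\le i<L$, define
\[
y_i=m^{i/(2L)},\qquad s_i=\lceil6\Lambda y_i\rceil,\qquad h_i=\lceil m/y_i^2\rceil,\qquad d_{i+1}=\min\{n,(h_i+1)s_i\}.
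\]
Then $s_i\le7\Lambda y_i\le7n\Lambda$ and $d_{i+1}\le21\Lambda m/y_i$. Let $Z_i$ be an $(s_i,s_i,d_i,2)$-layer, let $Z_{\rm last}$ be the last layer with $d=d_L$, and set
\[
W=\sum_{i=0}^{L-1}\theta t_iZ_i+\theta t_LZ_{\rm last}.
\]
Then $\op W\le2\theta\sigma\le\sigma$.

Let $\mathcal S_i=C+\mathcal B+\sum_{i'<i}\theta t_{i'}Z_{i'}$. Trivially, $N_{t_0}\le d_0$ on $\mathcal S_0$. Suppose $N_{t_i}\le d_i$ on $\mathcal S_i$ for some $i<L$, and apply Lemma~\ref{layer} with $t=t_i$ and $h=h_i$. Here $t'=\theta^5t_i/2\ge t_{i+1}\ge t_\star$. Using \eqref{facts}, $2^{-\tau(s_i)}\le e^{-s_i^2/3}$, $s_i\ge6\Lambda$ and $h_is_i^2\ge36\Lambda^2m$, we bound the second term of \eqref{fail} by
\[
\exp\big(m\Lambda+h_is_i\Lambda-h_is_i^2/3\big)\le\exp\big(m\Lambda-h_is_i^2/6\big)\le e^{-m\Lambda}\le\theta^m.
\]
Thus $N_{t_{i+1}}\le d_{i+1}$ on $\mathcal S_{i+1}$, except with probability $2\theta^m$. After $L$ steps, \eqref{last} applied to $\mathcal S_L$ gives the conclusion. The total failure probability is at most $2(L+1)\theta^m\le n^{-m}$.

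By \eqref{size}, $Z_0$ has size $\tilde O(n+m)$. For $1\le i<L$, the size of $Z_i$ is
\[
\tilde O(d_is_i+m+s_i^2)=\tilde O(m\,y_i/y_{i-1})=\tilde O(m^{1+1/(2L)}).
\]
Since $d_L=\tilde O(m^{1/2+1/(2L)})$, the last layer obeys the same bound. This proves case (a).

\subsection*{Case (b)}

Here $L=1$. Let $\Phi$ be a $(p,p)$-block, with parameters $a_0=2p-1$ and $r_0=8a_0\Lambda$. Put $d=\min\{n,a_0+r_0\}=\tilde O(\sqrt m)$, let $Z_{\rm last}$ be the last layer for this $d$, and set
\[
W_0=-\tfrac\sigma2\Phi^*\Phi,\qquad W=W_0+\theta t_1Z_{\rm last}.
\]
Then $\op W\le\sigma$. The block has $\tilde O(p)$ rows with $\tilde O(p)$ probes each, so $W$ has size $\tilde O(m)$ and rank $\tilde O(\sqrt m)$. Define
\[
\mathcal S=\{M+W_0:\ M\in C+\mathcal B,\ \lambda_p(M+W_0)\ge-2\sigma\theta^2\}.
\]
We claim that $N_{t_1}\le d$ on $\mathcal S$, except with probability $\theta^m$.

This is trivial if $d=n$, so assume $d=a_0+r_0<n$. Take a $\sigma\theta^2$-net of $C+\mathcal B$ with at most $e^{m\Lambda}$ points. For each net point $M$, let $V_M$ be an isometry of eigenvectors for its $a_0$ smallest eigenvalues. Since $pa_0\ge p^2\ge m$, Lemma~\ref{block} and a union bound give $\sigma_p(\Phi V_M)\ge6\theta$ for all net points, except with probability $e^{-m\Lambda}\le\theta^m$.

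On this event, the range of $V_M$ contains a subspace of dimension $p$ on which $\norm{\Phi v}\ge6\theta\norm v$. The min--max principle, followed by interlacing for a perturbation of rank at most $r_0$, gives
\[
\lambda_p(M+W_0)\le\lambda_{a_0}(M)-18\sigma\theta^2\le\lambda_{a_0+r_0}(M+W_0)-18\sigma\theta^2.
\]
Eigenvalues are $1$-Lipschitz in operator norm. Hence, for every $M\in C+\mathcal B$,
\[
\lambda_d(M+W_0)\ge\lambda_p(M+W_0)+16\sigma\theta^2.
\]
On $\mathcal S$ this gives $\lambda_d\ge14\sigma\theta^2\ge t_1$, which proves the claim.

Now apply \eqref{last} to $\mathcal S$. The total failure probability is at most $3\theta^m\le n^{-m}$. Suppose $M\in C+\mathcal B$ and $\lambda_p(M+W)\ge-\sigma\theta^2$. Since $\op{W-W_0}\le\theta t_1\le\sigma\theta^2$, we have $M+W_0\in\mathcal S$, and so $N_{t_\star}(M+W)<p$. This proves case (b).\qed

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}\label{appmain}

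Work on the event of Lemma~\ref{prob}. Let $Y\in\mathcal M_k$ be an $(\varepsilon_g,\varepsilon_H)$-SOSP for the cost $C+W$, with $p\le k\le n$, and let $S$ be its dual matrix \eqref{S}. By \eqref{RK} and \eqref{kappa},
\begin{equation}\label{mult}
\op{\A^*(\mu(Y))}\le K\norm{(C+W)YY^*}\le KR(\op C+\sigma)\le\kappa.
\end{equation}
So Lemma~\ref{prob} applies to $S$.

\emph{Step 1: $N_{t_\star}(S)<p$.} In case (a) this is the conclusion of the lemma. In case (b) it suffices to show $\lambda_p(S)\ge-\varepsilon_H$, which follows from a dimension count of the kind used in \cite{BVB20}. Otherwise there is an isometry $U\in\K^{n\times p}$ with $U^*SU\prec-\varepsilon_HI_p$. The space $\{UB:B\in\K^{p\times k}\}$ has real dimension at least $p^2>m$. It therefore contains a nonzero $\dot Y$ with $\A(\dot YY^*)=0$. This tangent vector has $\ip{\dot Y,S\dot Y}<-\varepsilon_H\norm{\dot Y}^2$, a contradiction.

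\emph{Step 2: $\sigma_k(Y)\le\varepsilon_g/(2t_\star)$.} We may assume that $Y$ has rank $k$. Since $N_{t_\star}(S)<k$, the range of $Y$ contains a unit vector $v=Yz$ orthogonal to all eigenvectors of $S$ with eigenvalue in $(-t_\star,t_\star)$. Then
\[
t_\star\le\norm{Sv}\le\norm{SY}\,\norm z\le\frac{\varepsilon_g}{2\sigma_k(Y)}.
\]

\emph{Step 3: the optimality gap.} Lemma~\ref{det}, applied with the cost $C+W$, now gives $S\succeq-(\varepsilon_H+\eta\varepsilon_g^2)I_n$. Let $X^\star$ be optimal for the perturbed SDP. Because $\A(YY^*)=\A(X^\star)$,
\[
0\le g(Y)-f^\star=\ip{S,YY^*-X^\star}=\ip{SY,Y}-\ip{S,X^\star}\le\frac{\varepsilon_g}2\sqrt R+(\varepsilon_H+\eta\varepsilon_g^2)R.
\]
This proves Theorem~\ref{main}.

For Corollary~\ref{cor}, the stated tolerances make the bound in \eqref{gap} at most $3\sigma R$. Since $|\ip{W,X}|\le\sigma R$ on $\mathcal C$, removing $W$ changes the gap by at most $2\sigma R$. The total is $5\sigma R=\varepsilon$.\qed

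\section{Proof of Proposition~\ref{dense}}\label{appdense}

Put $t=\omega/(4nk)$ and take a $t$-net of $C+\mathcal B$ with at most $(1+2\kappa/t)^m$ points. Suppose that some matrix in $C+\mathcal B+W$ has $N_t\ge k$. Then there are a net point $M$ and an isometry $V\in\K^{n\times k}$ with $\op{(M+W)V}\le2t$. By Lemma~\ref{select}, some set $T$ of $k$ rows has $\sigma_k(V_T)\ge1/\sqrt{nk}$.

Fix $M$ and $T$, and condition on the coordinates of $W$ outside $T\times T$. Suppose that two completions $W$ and $W'$ admit such isometries $V$ and $V'$. Their difference $\Delta$ on $T\times T$ satisfies
\[
\op{(V'_T)^*\Delta V_T}=\op{(V')^*(W-W')V}\le4t,
\]
so $\op\Delta\le4nkt=\omega$. Each of the $\tau(k)$ real coordinates in $T\times T$ is thus confined to a fixed interval of length $\omega$, which happens with probability at most $q^{\tau(k)}$.

Take a union bound over the net and the at most $n^k$ sets $T$. Outside the exceptional event in the statement, $\op W\le\sigma$ and $N_t<k$ on $C+\mathcal B+W$. By \eqref{mult}, this family contains the dual matrix of every $Y\in\mathcal M_k$. Steps 2 and 3 of Appendix~\ref{appmain}, with $t$ in place of $t_\star$, complete the proof.\qed

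\end{document}
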